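# Optimal Experience Retention for Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy policy gradient methods save samples by keeping old trajectories in a bounded replay buffer. Variance guarantees for experience selection take the contents of this buffer as given. We study how to choose them. A learner faces an arbitrary fixed sequence of $T$ policies and priorities, revealed one at a time, and must supply an unbiased gradient estimate of variance at most $1/m$ for each. Its buffer has capacity $k$. Its competitor knows the whole sequence, has capacity $h<k$, and uses $N^*$ fresh experiences. We prove that the optimal competitive ratio for the number of evaluated experiences is $\Theta(\sqrt{k/(k-h)})$, and exactly $2$ for an unlimited buffer. It does not depend on the horizon, the dimension or the importance weights. When the dynamics are unknown and every rollout is charged, $O(\sqrt{mT(N^*+T)})$ rollouts suffice with capacity $O(h+\log(N^*+T))$, and this is optimal for $N^*\ge T$. In contrast, first-in-first-out, reservoir sampling and all other content-blind rules can need $\Omega(mTh/k)$ rollouts on sequences with $N^*\le h$.

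## I. Introduction

Policy gradient methods estimate a new expectation after every policy update. Reaching variance $1/m$ in each of $T$ rounds by on-policy sampling takes $mT$ trajectories. Experience replay [2] lowers this cost by storing trajectories and reweighting them for later policies. It involves two decisions: which stored experiences to replay, and which experiences to store.

The first decision is the better understood. Prioritised replay [3] favours experiences with large errors. The adaptive experience selection (AES) algorithm of Mohamad and Montana [1] builds on [4] to learn a sampling distribution that minimises variance without adding bias. Its regret is measured against a competitor that samples from the learner's own buffer. The loss caused by overwriting the wrong experiences is therefore never counted. The conclusion of [1] singles out overwriting for further study and suggests modelling the buffer in experience space.

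In this paper we solve the storage problem in the sense of competitive analysis [5]. The competitor has its own buffer and knows all future policies. We describe a buffer by its intensity over experience space, and prove that this loses nothing against any unbiased weighting scheme. The description matters because an overwritten trajectory never returns, whereas lost intensity can be refilled.

We obtain three results.

1. When only admitted experiences are charged, the optimal competitive ratio is $\Theta(\sqrt{k/(k-h)})$. A closed-form square-root rule has ratio $2k/(k-h)$, and its limit $2$ cannot be improved. A rule with local forgetting attains the optimal order for all $k>h$.
2. When all rollouts are charged, the optimal cost is the geometric mean of the on-policy and clairvoyant costs. If foresight saves a factor $S\le m$, an online learner can always save a factor of order $\sqrt S$, and in general no more.
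3. Rules that ignore the content of trajectories have no such guarantee, whatever importance weights they use.

The policy sequence needs no smoothness or slow variation. The variance guarantees do require it to be independent of the randomness in the buffer. Section III-G states what holds when it is not.

## II. Background

### A. Policy gradient

An experience $z$ is a trajectory together with its rewards. Under a policy $\pi_\theta$ it has density $p_\theta(z)=\prod_j\pi_\theta(a_j|s_j)$ with respect to a $\sigma$-finite measure $\nu$ that absorbs the environment. Thus $p_\theta(z)$ can be computed for any observed $z$, even when $\nu$ is unknown. If $R(z)$ is the return, then

$$\nabla J(\theta)=\int g_\theta\,p_\theta,\qquad g_\theta(z)=R(z)\nabla\log p_\theta(z).$$

In parameter-based exploration [6], $z$ consists of a controller drawn from a known search distribution and a simulator seed. There $\nu$ is known, and $z$ can be inspected before its return is paid for.

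Our results apply to any standard Borel space $Z$ with an atomless $\sigma$-finite measure $\nu$. Atomlessness holds once $z$ includes a continuous random seed. Unmarked integrals are with respect to $\nu$. We write $|X|=\int X$ for $X\ge0$, and $\#$ for cardinality.

### B. Adaptive experience selection

AES accumulates an estimate $w(i)$ of the squared norms of the importance-weighted gradient of stored trajectory $i$. It replays $i$ with probability proportional to $\sqrt{w(i)+\text{const}}$, mixed with a uniform distribution. The accumulators are periodically reset or discounted. Every new trajectory is admitted, and overwrites a slot chosen with probability proportional to one minus its replay probability. Section III-C uses the square root and the discount for a different purpose, namely to decide what the buffer contains.

## III. Methodology

### A. Problem formulation

In round $t=1,\dots,T$ the learner receives a *request*, consisting of a probability density $p_t$ and a priority function $G_t:Z\to[0,1]$. The priority bounds the norm of the normalised gradient, and $G_t\equiv1$ is allowed. Put $f_t=p_tG_t$. The sequence of requests is arbitrary but fixed in advance.

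A *scheme* starts from $\mathcal C_0=\varnothing$ and does the following in round $t$, possibly at random.

1. It adds a finite multiset $\mathcal F_t$ of fresh experiences to $\mathcal C_{t-1}$, forming the buffer $\mathcal B_t$.
2. It assigns real weights $W_t(z)$ to the members of $\mathcal B_t$.
3. It carries a subset $\mathcal C_t\subseteq\mathcal B_t$ into the next round.

For measurable $g:Z\to\mathbb R^D$, let $\hat g_t=\sum_{z\in\mathcal B_t}W_t(z)g(z)$. The scheme is *unbiased* if $\mathbb E\hat g_t=\int gp_t$ whenever $\|g\|\le G_t$. Its variance in round $t$ is

$$v_t=\sup_{\|g\|\le G_t}\mathbb E\Big\|\hat g_t-\int gp_t\Big\|^2 .$$

Weights may vanish, so minibatch sampling from the buffer is included. An unbiased scheme is *$(k,m)$-feasible* if $\mathbb E\#\mathcal C_t\le k$ and $v_t\le1/m$ for every $t$. It is *online* if it does not use future requests.

We consider two costs.

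- The *evaluation cost* is $\mathbb E\sum_t\#\mathcal F_t$. Here $\nu$ is known and fresh experiences may be generated in any way. This fits parameter-based exploration and problems where the reward is the expensive part.
- The *rollout cost* is the expected number of rollouts. Here fresh experiences must be picked from rollouts of a policy, and rejected rollouts are charged too.

Let $N^*=N^*(h,m)$ be the infimum of the evaluation cost over all $(h,m)$-feasible schemes that know the whole sequence. It is also a lower bound on their rollout cost, whichever behaviour policies they use.

Let $\mathrm{CR}(h,k)$ be the infimum of all $c$ with the following property. For every $(Z,\nu)$ and $m>0$, some online scheme is $(k,m)$-feasible with evaluation cost at most $cN^*(h,m)$ on every sequence. Write $\varepsilon=1-h/k$, with $\varepsilon=1$ when $k=\infty$.

**Theorem 1.** For $0<h<k\le\infty$,

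$$\max\Big\{2,\ \frac1{33\sqrt\varepsilon}\Big\}\ \le\ \mathrm{CR}(h,k)\ \le\ \min\Big\{\frac2\varepsilon,\ \frac{640}{\sqrt\varepsilon}\Big\}.$$

In particular $\mathrm{CR}(h,\infty)=2$. Moreover, $\mathrm{CR}(h,h)=\infty$.

*Proof.* The upper bounds are Theorems 2 and 3 below. For the lower bounds, see Appendix E.

### B. Retention in experience space

A *plan* is a sequence of nonnegative integrable functions $(X_t,Y_t)$ with $Y_0=0$ and $X_t\ge\max(Y_{t-1},Y_t)$. They represent the intensities of $\mathcal B_t$ and $\mathcal C_t$. Define

$$n_t=|X_t-Y_{t-1}|,\qquad V_t(X)=\int\frac{f_t^2}{X},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. The cost of the plan is $\sum_tn_t$.

**Lemma 1.** (i) Every unbiased scheme of finite cost yields a plan with $n_t\le\mathbb E\#\mathcal F_t$, $|Y_t|\le\mathbb E\#\mathcal C_t$ and $V_t(X_t)\le v_t$.

(ii) Conversely, take any plan with all $V_t(X_t)$ finite. Draw $\mathcal F_t$ as a Poisson process of intensity $X_t-Y_{t-1}$, set $W_t=p_t/X_t$, and keep each $z\in\mathcal B_t$ independently with probability $Y_t(z)/X_t(z)$. This scheme is unbiased and attains equality in all three bounds.

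*Proof.* See Appendix A.

Suppose that $X_t-Y_{t-1}\le b_tp_t$. Then $\mathcal F_t$ can be obtained from $\mathrm{Poisson}(b_t)$ on-policy rollouts, by admitting each with probability

$$\frac{X_t(z)-Y_{t-1}(z)}{b_t\,p_t(z)}.\tag{1}$$

By Lemma 1 it suffices to design plans. Scaling a plan also shows that $\mathrm{CR}(h,k)$ depends only on $h/k$.

### C. Square-root retention

Given batch sizes $b_t\ge0$ and forgetting factors $\varrho_t\in(0,1]$, consider the plan

$$X_t=\sqrt{Y_{t-1}^2+b_t^2f_t^2},\qquad Y_t=\varrho_tX_t.\tag{2}$$

With $y=Y_{t-1}/(b_tp_t)$, the admission probability (1) equals $\sqrt{y^2+G_t^2}-y$. A rollout in an uncovered region is admitted with probability $G_t$. A rollout in a well-covered region is admitted with probability about $G_t^2/(2y)$. Eviction is uniformly random.

**Lemma 2.** For all choices of $b_t$ and $\varrho_t$, the plan (2) satisfies $X_t-Y_{t-1}\le b_tp_t$ and

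$$n_t\ge\tfrac12b_t^2\,V_t(X_t),\tag{3}$$

$$\sum_tn_t\le N^*(h,m)+\frac1{4m}\sum_tb_t^2+\frac h2\sum_t\log\frac1{\varrho_t}.\tag{4}$$

*Proof.* See Appendix B.

> **Algorithm 1: Square-root retention.** In round $t$:
>
> 1. Let $b_t\ge0$ be the least value for which (2) gives $V_t(X_t)\le1/m$.
> 2. Let $\varrho_t=\min(1,k/|X_t|)$.
> 3. Admit, weight and evict as in Lemma 1(ii).

**Theorem 2.** Algorithm 1 is $(k,m)$-feasible. Its evaluation cost is at most $2N^*/\varepsilon$. When it is implemented through (1), its rollout cost is at most $2\sqrt{mTN^*/\varepsilon}$.

*Proof.* As a function of $b=b_t$, the quantity $V_t(X_t)$ is nonincreasing and at most $1/b$. It is continuous for $b>0$ by dominated convergence, and right-continuous at $0$ by monotone convergence. Hence $b_t$ exists, and $V_t(X_t)=1/m$ whenever $b_t>0$. By (3), $b_t^2\le2mn_t$.

Let $N=\sum_tn_t$. We have $\log(1/\varrho_t)\le(|X_t|-|Y_t|)/k$, and the total evicted mass is at most $N$. So (4) gives

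$$N\le N^*+\frac N2+\frac{hN}{2k},$$

that is, $N\le2N^*/\varepsilon$. Finally, $\sum_tb_t\le(T\sum_tb_t^2)^{1/2}\le\sqrt{2mTN}$. ∎

With constant $b$ and $\varrho$, the rule needs no knowledge of $\nu$. This gives a counterpart of the dynamic regret bound of [1], against a competitor that also chooses its buffer.

**Corollary 1.** Fix $b>0$, and use (2) with $b_t=b$ and $\varrho_t=\exp(-b^2/(2mh))$. The resulting scheme is unbiased and has rollout cost $bT$. With $\xi=2mN^*/(b^2T)$,

$$\frac1T\sum_tv_t\le\frac{1+\xi}m,\qquad\frac1T\sum_t\mathbb E\#\mathcal C_t\le(1+\xi)h .$$

*Proof.* By (4), $\sum_tn_t\le(1+\xi)b^2T/(2m)$. The first bound follows from (3). For the second, round $t$ evicts mass $(1/\varrho_t-1)|Y_t|\ge b^2|Y_t|/(2mh)$, and the total evicted mass is at most $\sum_tn_t$. ∎

### D. Layered retention

Algorithm 1 forgets at the same rate everywhere. To reach the optimal ratio when $k$ is close to $h$, we let the rate depend on the history of each experience. We slice the intensity at $z$ into layers $u>0$ and give each layer a credit $w(z,u)\in[0,1]$. A layer earns credit at the rate $f_t(z)^2/u^2$ at which it reduces variance. All layers pay the same rent, as in Young's Landlord algorithm [9].

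Let $\delta=\varepsilon/2$ and $\sigma(w)=10w^3-15w^4+6w^5$. Credits determine an intensity through

$$\mu_w(z)=\int_0^\infty\min\{\sigma(w(z,u)),\,1-\delta\}\,du .$$

> **Algorithm 2: Layered retention.** Start from $w=0$. In round $t$:
>
> 1. Replace $w$ by $\min(1,\,w+\eta f_t^2/u^2)$, using the least $\eta\ge0$ that gives $V_t(\mu_w)\le1/m$. Set $X_t=\mu_w$.
> 2. Replace $w$ by $(w-\lambda)_+$, using the least $\lambda\ge0$ that gives $|\mu_w|\le k$. Set $Y_t=\mu_w$.
> 3. Admit, weight and evict as in Lemma 1(ii).

**Theorem 3.** Algorithm 2 is $(k,m)$-feasible, and its evaluation cost is at most $640N^*/\sqrt\varepsilon$.

*Proof.* See Appendix C.

The exponent has a simple source. If the partly filled layers at $z$ span a relative width $\omega$, the intensity moves at a rate of order $\omega$. The potential in the proof falls at a rate of order $\varepsilon+\omega^2$, where the second term comes from the strict convexity of $1/u$. The ratio of the two rates is at most of order $1/\sqrt\varepsilon$.

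### E. Retention with unknown dynamics

Algorithms 1 and 2 compute integrals against $\nu$. The next algorithm replaces them by counts of pilot rollouts, which are not carried between rounds. It needs only $h$, $m$ and pointwise values of the requests.

> **Algorithm 3: Square-root retention with pilot rollouts.** In round $t$:
>
> 1. For $j\ge0$, let $X^{(j)}=\sqrt{Y_{t-1}^2+jmf_t^2}$.
> 2. Generate pilot rollouts $z\sim p_t$ at the arrival times $s$ of a unit-rate Poisson process. Let $P_j$ count those with $s\,p_t(z)<X^{(j)}(z)-Y_{t-1}(z)$. Only arrivals before time $\sqrt{jm}$ can be counted in $P_j$.
> 3. Stop at the first integer $r_t\ge1$ with $P_{r_t}\le2r_t$.
> 4. Set $X_t=X^{(r_t)}$ and $Y_t=e^{-P_{r_t}/h}X_t$.
> 5. Using independent rollouts, realise the plan $(15X_t,15Y_t)$ by Lemma 1(ii) and (1), with batch size $15\sqrt{r_tm}$.

**Theorem 4.** Let $h\ge1$. In every environment, Algorithm 3 is $(k,m)$-feasible for $k=60h+30\log(1+3N^*+T)$. Its rollout cost is at most $19\sqrt{mT(N^*+T)}$.

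*Proof.* See Appendix D.

The square root cannot be avoided, even when the dynamics are known.

**Theorem 5.** Let $8m\le h\le k<\infty$ and $0<\delta\le1$. There are a finite policy class and a distribution over request sequences of a common length $T$, with $G_t\equiv1$, such that the following hold.

(i) Every sequence has $N^*\le16\delta^2mT$. It also admits an $(h,m)$-feasible clairvoyant scheme with on-policy rollout cost at most $144(k/h)\delta^2mT$.

(ii) Every online $(k,m)$-feasible scheme has expected rollout cost at least $\delta mT/8$, even if it may roll out any policy in the class.

*Proof.* See Appendix F.

For $m^{-1/2}\le\delta\le1$, Theorem 4 gives rollout cost $O(\delta mT)$ on these sequences, with $k=O(h)$. The two theorems therefore match up to constants.

### F. Content-blind overwriting

Call a scheme *content-blind* if it draws fresh experiences from the requested distributions, and decides how many to draw and which to keep independently of the values drawn. Its weights are unrestricted, and it may know the future requests. First-in-first-out, uniform overwriting, reservoir sampling and all age-based rules are of this kind.

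**Theorem 6.** Let $4m\le h\le k<\infty$. There are request sequences of arbitrarily large length $T$, with $G_t\equiv1$ and $N^*\le h$, on which every content-blind $(k,m)$-feasible scheme has evaluation cost at least $mTh/(32k)$.

*Proof.* See Appendix G.

With $k=2h$, Algorithm 1 has evaluation cost at most $4h$ on these sequences, however long they are.

### G. Policies computed from the buffer

The cost bounds for Algorithms 1 and 2 are deterministic inequalities between plans. They hold along every realised request sequence, including one computed from the buffer. In that case the estimates can be biased, as is usual under trajectory reuse [14]. The effect of this bias can be bounded when the updates are perturbed.

**Corollary 2.** Suppose a learner runs an online $(k,m)$-feasible scheme and observes $\hat g_t$ plus independent $\mathcal N(0,\zeta^2I)$ noise. Suppose it chooses each request and integrand, with $\|g\|\le G_t$, as a function of its earlier observations. Then the law of its policy sequence is within total variation distance $\sqrt{T/(4m\zeta^2)}$ of the law obtained with exact gradients in place of $\hat g_t$.

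*Proof.* Let $P$ be the joint law of the scheme and the observations. Let $Q$ be their joint law when the scheme still runs but the observations use exact gradients. Under $Q$ the requests are independent of the scheme's randomness. The chain rule gives

$$\mathrm{KL}(Q\|P)=\frac1{2\zeta^2}\sum_t\mathbb E_Q\Big\|\hat g_t-\int gp_t\Big\|^2\le\frac T{2m\zeta^2}.$$

Pinsker's inequality completes the proof. ∎

## IV. Related work

**Experience selection and reuse.** Online methods for learning a sampling distribution [1], [4], [10], [11] compete with other distributions over the same stored items. Retention rules have been compared empirically in [12], [13]. Convergence rates for policy gradient with a window of recent trajectories appear in [14], [15]. Those works control the optimisation error of particular algorithms, whereas we compare the sampling cost with that of the best buffer for each sequence.

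**Sample reuse in Monte Carlo.** The weights in Lemma 1 are the balance heuristic [8], applied to a thinned sample. The closest earlier algorithm is importance mixing [16]. It uses rejection and refilling to turn a sample from one search distribution into a sample from the next. Green simulation [17] reweights the outputs of earlier experiments. Weighted and time-biased reservoir sampling [18], [19] maintain prescribed inclusion probabilities. To our knowledge, none of these methods has a competitive guarantee under a variance constraint.

**Paging and body chasing.** Comparison with a clairvoyant that has less memory is due to Sleator and Tarjan [5]. For paging, the deterministic ratio is $k/(k-h+1)$ and the randomised ratio is logarithmic in this quantity [20]. Theorem 1 shows that retention has a different order from both. After discretisation, our plans are an instance of chasing positive bodies [22]. The ratio obtained there grows logarithmically with the number of cells in a constraint, which is unbounded in our setting.

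**Techniques.** Lemma 2 combines the usual analysis of square-root accumulators [4], [26] with a potential argument in the style of random eviction [21]. Algorithm 2 borrows credits from [9], the use of the mean of a distribution on the line from [24], and polynomial link functions from [25]. The cube construction in Appendix E adapts the lower bound of Friedman and Linial [23]. The nested construction there follows the extremal case of Knopp's harmonic-mean inequality [27].

## V. Conclusion and Discussion

We have determined, up to a constant factor, the price of not knowing future policies when maintaining a replay buffer for unbiased estimation. Twice the competitor's memory is enough to come within a factor of four of its evaluations. When every rollout is charged, the attainable saving is the square root of the clairvoyant saving. Both guarantees require looking at a trajectory before deciding to keep it.

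The results have three limits. First, capacity is measured in expectation. For Algorithms 1 and 2 the carried buffer has Poisson size, so its standard deviation is at most $\sqrt k$. Second, only experiences count towards memory. As with the balance heuristic, weighting a fresh trajectory requires evaluating past policies on it. Third, Corollary 2 is informative only when $m$ is at least of order $T/\zeta^2$, and we do not claim a convergence rate for the resulting policy optimiser. A sharp theory for policies that adapt to the buffer remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

(i) Let $X_t$ and $Y_t$ be the densities of the absolutely continuous parts of the mean measures of $\mathcal B_t$ and $\mathcal C_t$. The buffer $\mathcal B_t$ is the multiset union of $\mathcal C_{t-1}$ and $\mathcal F_t$, and it contains $\mathcal C_t$. So these densities form a plan satisfying the first two bounds.

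For the third bound, fix $t$, drop the subscript, and assume $v<\infty$. Delete from $Z$ a $\nu$-null set that carries the singular part of the mean measure of $\mathcal B$. Let $\phi\ge0$ be a simple function, taking the value $\phi_j$ on each cell $A_j$ of a finite partition. Put

$$S_j=\sum_{z\in\mathcal B\cap A_j}W(z)G(z),\qquad q_j=\int_{A_j}f.$$

Unbiasedness gives $\mathbb ES_j=q_j$. Take $g=\pm Ge_1$ on $A_j$, where $e_1$ is a unit vector, and average the variance over independent uniform signs. This gives $v\ge\sum_j(\mathbb ES_j^2-q_j^2)$.

Since $S_j=0$ when $\mathcal B\cap A_j$ is empty,

$$S_j^2\ge2\phi_jS_j-\phi_j^2\,\#(\mathcal B\cap A_j).$$

Using $\sum_jq_j\le1$, we obtain $v\ge\int(2\phi f-\phi^2X)-\max_jq_j$. As $\nu$ is atomless, refining the partition sends $\max_jq_j$ to zero. Now let $\phi$ increase to $f/X$. The integrand increases to $f^2/X$, so $v\ge V(X)$ by monotone convergence.

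(ii) By superposition and thinning [7], $\mathcal B_t$ and $\mathcal C_t$ are Poisson processes with intensities $X_t$ and $Y_t$. Finiteness of $V_t(X_t)$ gives $f_t=0$ almost everywhere on $\{X_t=0\}$. By Campbell's formulas [7], $\hat g_t$ has mean $\int gp_t$ and total variance $\int\|g\|^2p_t^2/X_t$. The supremum of the latter over $\|g\|\le G_t$ is $V_t(X_t)$. ∎

We record a consequence for the lower bounds. By (i) and Cauchy–Schwarz, every $(k,m)$-feasible scheme of finite cost satisfies

$$\mathbb E\#(\mathcal B_t\cap A)\ge\int_AX_t\ge m\Big(\int_Af_t\Big)^2\quad\text{for every measurable }A.\tag{5}$$

### B. Proof of Lemma 2

The bound $X_t-Y_{t-1}\le b_tf_t\le b_tp_t$ is immediate. Where $X_t>0$,

$$X_t-Y_{t-1}=\frac{b_t^2f_t^2}{X_t+Y_{t-1}}\ge\frac{b_t^2f_t^2}{2X_t},$$

which gives (3).

For (4), let $(X_t^*,Y_t^*)$ be the plan of any $(h,m)$-feasible scheme of finite cost, with increments $n_t^*$. Define

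$$\varphi(u,x)=\frac{(2x-u)_+^2}{2x}\quad(x>0),\qquad\varphi(u,0)=0.$$

Then $0\le\varphi\le2x$, and

$$\partial_x\varphi=\tfrac12\big(4-u^2/x^2\big)_+\in[0,2],\qquad\partial_u\varphi=-(2-u/x)_+ .$$

Let $\Phi=\int\varphi(u,x)$, where $u$ and $x$ are the current intensities of the learner and the competitor. Split round $t$ into four moves.

1. The competitor moves from $Y_{t-1}^*$ to $X_t^*$. This raises $\Phi$ by at most $2n_t^*$.

2. The learner moves from $Y_{t-1}$ to $X_t$. Where $X_t^*=0$, we have $f_t=0$ almost everywhere and nothing changes. Elsewhere $\varphi$ changes by at most
$$-\int_{Y_{t-1}}^{X_t}\Big(2-\frac s{X_t^*}\Big)ds=-2(X_t-Y_{t-1})+\frac{b_t^2f_t^2}{2X_t^*}.$$
So $\Phi$ changes by at most $-2n_t+b_t^2/(2m)$.

3. The competitor moves from $X_t^*$ to $Y_t^*$. This does not raise $\Phi$.

4. The learner moves from $X_t$ to $\varrho_tX_t$. Since $(2-s/x)_+\le x/s$, this raises $\varphi$ by at most $Y_t^*\log(1/\varrho_t)$. So it raises $\Phi$ by at most $h\log(1/\varrho_t)$.

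The potential starts at zero and stays nonnegative. Sum over $t$, divide by two, and take the infimum over competitors. ∎

### C. Proof of Theorem 3

**Preliminaries.** We have $\sigma'(w)=30w^2(1-w)^2\le2$ and $\sigma(1-w)=1-\sigma(w)$. Also, $\sigma(w)$ is the probability of at least three successes in five trials with success probability $w$. Hence $\sigma(w)\ge10w^3(1-w)^3$, and

$$\sigma'(w)\le7\min\{\sigma(w),1-\sigma(w)\}^{2/3}.\tag{6}$$

Write $\mu=\mu_w$ and $M(z)=\int_0^\infty\sigma(w(z,u))\,du$. Then $(1-\delta)M\le\mu\le M$.

If $\eta_s$ is the value used in round $s$, then $w\le\min(1,\sum_s\eta_sf_s^2/u^2)$. Hence $M\le4\sum_s\sqrt{\eta_s}f_s$ is integrable. After step 1 with parameter $\eta$, all layers $u\le\sqrt\eta f_t$ have credit one. Hence $M\ge\sqrt\eta f_t$ and $V_t(\mu)\le1/((1-\delta)\sqrt\eta)$. As in Theorem 2, the least $\eta$ exists. The least $\lambda\le1$ exists by continuity. So the algorithm defines a feasible plan.

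**The potential.** Let $\kappa=(1-\delta)^{-2}\le4$. Since $(1-\delta)^2\ge1-\varepsilon$, we have $\kappa h\le k$. Fix a competitor plan of cost $N'$, and let $x(z)$ be $\kappa$ times its current intensity. Define

$$A(w)=\int_w^1(1-\sigma(y))\,dy,\qquad B(w)=\int_0^w\sigma(y)\,dy,$$

$$\psi(z)=\int_0^{x(z)}A(w(z,u))\,du+\int_{x(z)}^\infty B(w(z,u))\,du,\qquad\Psi=\int\psi .$$

Then $0\le\psi\le x/2+M$, and initially $\Psi=0$. We use the same four moves as in Appendix B. In the learner's moves, we increase $\eta$ or $\lambda$ continuously from zero to its final value. Each layer's contribution is then monotone and absolutely continuous, so Tonelli's theorem justifies integrating the rates below.

**The competitor's moves.** Both $A$ and $B$ take values in $[0,1/2]$, so $\psi$ is $\frac12$-Lipschitz in $x$. The competitor evicts no more mass than it admits. All its moves together therefore raise $\Psi$ by at most $\kappa N'$.

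**Step 2 of the algorithm.** At each $z$,

$$\frac{d\psi}{d\lambda}\le\int_0^x(1-\sigma(w))\,du-\int_x^\infty\sigma(w)\,du=x-M\le x-\mu .$$

Before the final value of $\lambda$ is reached, $|\mu|>k\ge\kappa h\ge|x|$. So this step does not raise $\Psi$.

**Step 1: the fall in potential.** Write $f=f_t$. Only points with $f>0$ change, and almost all of them have $x>0$. Fix such a point and $\eta>0$. Rescale the layers by $r=u/M$ and put $s(r)=\sigma(w(z,Mr))$, so that $\int_0^\infty s\,dr=1$. Let $e(r)=1-s(r)$ for $r<1$ and $e(r)=s(r)$ for $r\ge1$. Then $\int_0^1e\,dr=\int_1^\infty e\,dr$, and therefore

$$\Gamma:=\int_0^\infty\frac{1-s(r)}{r^2}\,dr-1=\int_0^\infty e(r)\,|r^{-2}-1|\,dr\ \ge0 .$$

Differentiating $\psi$ gives

$$\frac{d\psi}{d\eta}\le f^2\Big(\int_x^\infty\frac{\sigma(w)}{u^2}\,du-\int_0^x\frac{1-\sigma(w)}{u^2}\,du\Big)=f^2\Big(\frac1x-\frac{1+\Gamma}M\Big).$$

Before the final value of $\eta$ is reached, $V_t(\mu)>1/m$. Hence

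$$\int\frac{f^2}x\le\frac{(1-\delta)^2}m\le(1-\delta)^2\int\frac{f^2}\mu\le(1-\delta)\int\frac{f^2}M .$$

It follows that

$$\frac{d\Psi}{d\eta}\le-\int\frac{f^2}M(\Gamma+\delta).\tag{7}$$

**Step 1: the cost.** By (6),

$$\frac{d\mu}{d\eta}\le\frac{7f^2}M\int_0^\infty e(r)^{2/3}\,\mathbf 1\{s(r)<1-\delta\}\,\frac{dr}{r^2}.$$

For $r<1/2$, the indicator forces $e>\delta$, so $e^{2/3}\le e/\sqrt\delta$. In this range also $r^{-2}\le\frac43|r^{-2}-1|$.

For $r\ge1/2$, use $e^{2/3}\le\beta e+\min(1,\beta^{-2})$. This holds for all $\beta>0$, as one sees by considering $e\ge\beta^{-3}$ and $e<\beta^{-3}$ separately. Take $\beta=|1-r^2|/\sqrt\delta$. Then $\beta er^{-2}=e|r^{-2}-1|/\sqrt\delta$, and

$$\int_{1/2}^\infty\min(1,\beta^{-2})\frac{dr}{r^2}\le4\int_{\mathbb R}\min\Big(1,\frac\delta{y^2}\Big)dy=16\sqrt\delta .$$

Combining the two ranges,

$$\frac{d\mu}{d\eta}\le\frac{7f^2}M\Big(\frac{4\Gamma}{3\sqrt\delta}+16\sqrt\delta\Big)\le\frac{112}{\sqrt\delta}\,\frac{f^2}M(\Gamma+\delta).\tag{8}$$

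**Conclusion.** By (7) and (8), $n_t$ is at most $112/\sqrt\delta$ times the fall in $\Psi$ during step 1. These falls add up to at most $\kappa N'$. Thus

$$\sum_tn_t\le\frac{448N'}{\sqrt\delta}\le\frac{640N'}{\sqrt\varepsilon}.$$

Taking the infimum over competitors proves the theorem. ∎

### D. Proof of Theorem 4

Condition on the pilots of earlier rounds, and let $F_j=|X^{(j)}-Y_{t-1}|\le\sqrt{jm}$. The count $P_j$ has mean $F_j$ and independent Poisson increments. Hence $r_t$ is a stopping time whose tail is exponentially small, uniformly in the past. Optional stopping gives $\mathbb EP_{r_t}=\mathbb EF_{r_t}=\mathbb En_t<\infty$.

**Variance.** Put $y_j=F_j/j$. By (3), $mV_t(X^{(j)})\le2y_j$. Markov's inequality gives

$$\Pr(r_t=j)\le\Pr(P_j\le2j)\le4^j\,\mathbb E2^{-P_j}=(4e^{-y_j/2})^j .$$

The function $y(4e^{-y/2})^j$ decreases on $y\ge6$. Therefore

$$\mathbb Ey_{r_t}\le6+6\sum_{j\ge1}(4e^{-3})^j<7.5,$$

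and $\mathbb EV_t(15X_t)\le1/m$. Conditionally on all the pilots, the plan is fixed and Lemma 1(ii) applies. The estimate is thus conditionally unbiased, and $v_t\le1/m$.

**Rollouts.** The stopping rule gives $2(r_t-1)\le P_{r_t}$. With $S=\mathbb E\sum_tn_t$, it follows that $\mathbb E\sum_tr_t\le T+S/2$. Apply (4) to each realisation, with $b_t^2=mr_t$ and $\log(1/\varrho_t)=P_{r_t}/h$, and take expectations:

$$S\le N^*+\tfrac14(T+S/2)+S/2 .$$

Hence $S\le\frac83N^*+\frac23T$ and $\mathbb E\sum_tr_t\le\frac43(N^*+T)$.

Round $t$ uses $\mathbb E\sqrt{mr_t}$ pilot rollouts in expectation, by optional stopping. Step 5 uses fifteen times as many. By Cauchy–Schwarz, the total is at most

$$16\sqrt{\tfrac43mT(N^*+T)}\le19\sqrt{mT(N^*+T)} .$$

**Capacity.** Let $j$ vary continuously, use the added mass $F_j$ as a clock, and place the rounds end to end. In this clock the counted pilots form a unit-rate Poisson process. Round $t$ ends at the stopping time $S_t=n_1+\dots+n_t$.

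Let $U$ start at zero, grow at unit rate, and be multiplied by $e^{-1/h}$ at each point of this process. The algorithm postpones these multiplications to the end of the round, where they also act on mass added later. Hence $|Y_t|\le U(S_t)$.

The generator of $U$, applied to $e^{U/2}$, equals

$$e^{U/2}\Big(e^{-U(1-e^{-1/h})/2}-\tfrac12\Big).$$

Since $1-e^{-1/h}\ge1/(2h)$ for $h\ge1$, this is negative when $U\ge4h$. Otherwise it is at most $e^{2h}/2$. Dynkin's formula and Fatou's lemma give $\mathbb Ee^{U(S_t)/2}\le e^{2h}(1+S)$. By Jensen's inequality,

$$\mathbb E|Y_t|\le4h+2\log(1+3N^*+T).$$

Multiplying by $15$ completes the proof. ∎

### E. Proof of the lower bounds in Theorem 1

In both constructions $\nu$ is the uniform probability measure and $G_t\equiv1$. We draw the sequence at random, bound the competitor's cost for every outcome, and bound the expected cost of any online scheme. We may assume that this cost is finite.

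**The bound $2$.** Let $Z=\{1,\dots,L\}^T\times[0,1]$ and $q=1-1/L$, with $L\ge2$. Draw $s_1,\dots,s_T$ independently and uniformly from $\{1,\dots,L\}$. Let $p_t$ be uniform on

$$A_t=\{z:\ z_j\ne s_j\text{ for all }j<t\},\qquad\nu(A_t)=q^{t-1}.$$

For an online scheme, put $y_t=\mathbb E\#(\mathcal B_t\cap A_t)$ and $y_0=0$. By (5), $y_t\ge m$ for $t\ge1$. The pair $(\mathcal C_t,A_t)$ is independent of $s_t$, so $\mathbb E\#(\mathcal C_t\cap A_{t+1})\le qy_t$. The expected cost is therefore at least

$$\sum_t(y_t-qy_{t-1})\ge(1-q)mT .$$

The competitor uses one intensity $X^*$ throughout. It equals $mq^{1-t}/(1+q)$ on $A_t\setminus A_{t+1}$ for $t<T$, and $mq^{1-T}$ on $A_T$. A telescoping sum gives $\int_{A_t}1/X^*=q^{2(t-1)}/m$, so $V_t(X^*)=1/m$ for all $t$. Its cost is

$$|X^*|=m+(T-1)m\,\frac{1-q}{1+q}.$$

Choose $m$ so that $|X^*|=h$. Letting $T\to\infty$ gives $\mathrm{CR}(h,k)\ge1+q$. Letting $L\to\infty$ gives $\mathrm{CR}(h,k)\ge2$.

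**The bound of order $1/\sqrt\varepsilon$.** Let $d\ge1$ be an integer with $k\le h(1+1/(16d))$. Put

$$Z=\{\pm1\}^d\times[0,1],\qquad\gamma=\frac1{4d},\qquad m=\frac h{2-\gamma}.$$

The sequence consists of $L$ phases of $d$ rounds. Each phase draws a new uniform $s\in\{\pm1\}^d$. Its $j$-th request is the uniform distribution on $\{z_j=s_j\}$.

An online scheme chooses what to carry before it sees $s_j$. On average it carries at most $k/2$ experiences in the requested half. By (5), its expected cost in each round is at least

$$m-\frac k2\ge\frac h2\Big(1+\frac\gamma2\Big)-\frac h2\Big(1+\frac\gamma4\Big)=\frac{h\gamma}8 .$$

This is $h/32$ per phase.

During the phase, the competitor uses $X^*=h(1+y)$ with $y=\gamma\langle s,z\rangle\in[-\frac14,\frac14]$. This intensity has mass $h$. Given $z_j=s_j$, the variable $y$ has mean $\gamma$ and second moment $\gamma^2d=\gamma/4$. Since $1/(1+y)\le1-y+2y^2$,

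$$V_t(X^*)\le\frac2h\Big(1-\gamma+\frac\gamma2\Big)=\frac1m .$$

Between phases the competitor carries the minimum of the two intensities. Changing from $s$ to $s'$ then costs

$$\tfrac12h\gamma\,\mathbb E_z|\langle s'-s,z\rangle|\le h\gamma\sqrt d=\frac h{4\sqrt d}.$$

Its total cost is at most $h+Lh/(4\sqrt d)$. Letting $L\to\infty$ gives $\mathrm{CR}(h,k)\ge\sqrt d/8$.

If $k=h$, then $d$ is arbitrary and the ratio is infinite. Otherwise take $d=\lfloor h/(16(k-h))\rfloor$; the inequality $\mathrm{CR}\ge\sqrt d/8$ is trivial if $d=0$. Using also $\mathrm{CR}\ge2$,

$$\frac1\varepsilon\le16d+17\le\Big(1024+\frac{17}4\Big)\mathrm{CR}^2\le(33\,\mathrm{CR})^2 .\qquad∎$$

### F. Proof of Theorem 5

Put

$$K=\Big\lceil\frac{2k}{\delta^2m}\Big\rceil,\qquad T=1+\Big\lfloor\frac h{8\delta^2m}\Big\rfloor .$$

Then $T\ge2$ and $h\le16\delta^2mT$. Divide $Z=[0,1]$ into $K$ equal cells $A_i$. The policy class consists of the uniform density and the densities $1-\delta+\delta K\mathbf 1_{A_i}$. The first request is uniform. Each later request uses an independent uniform index $i$.

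(i) Let $E$ be the union of the requested cells, and let $X^*=4m+4\delta^2mK\mathbf 1_E$. Its mass is at most $4m+4\delta^2m(T-1)\le h$. In round one, $V_1(X^*)\le1/(4m)$. In later rounds $p_t^2\le2+2\delta^2K^2\mathbf 1_{A_i}$, so

$$V_t(X^*)\le\frac1{2m}+\frac1{2m}=\frac1m .$$

Hence $N^*\le h\le16\delta^2mT$. The competitor can also obtain $X^*$ by thinning on-policy rollouts in round one. Their expected number is $4m+4\delta^2mK\le8m+8k\le9k$, which is at most $144(k/h)\delta^2mT$.

(ii) In each round $t\ge2$, (5) requires at least $\delta^2m$ experiences in the requested cell in expectation. An online scheme carries at most $k/K\le\delta^2m/2$ there on average. A rollout of any policy in the class lands in that cell with conditional probability at most $\delta+1/K\le2\delta$. The round therefore takes at least $\delta m/4$ rollouts in expectation. The total is at least $\delta m(T-1)/4\ge\delta mT/8$. ∎

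### G. Proof of Theorem 6

Put $\delta=h/(16k)$ and $K=\lfloor h/(4\delta^2m)\rfloor$. Then $K\delta^2m\ge h/8=2\delta k$. Let $Z$ consist of cells $A_0,\dots,A_K$ of measure one. The requests cycle through the densities

$$(1-\delta)\mathbf 1_{A_0}+\delta\mathbf 1_{A_i},\qquad i=1,\dots,K,$$

and $T$ is any multiple of $K$.

Let $X^*$ equal $2m$ on $A_0$ and $2\delta^2m$ elsewhere. Then $V_t(X^*)\le1/m$ for all $t$, and $|X^*|=2m+2\delta^2mK\le h$. Hence $N^*\le h$.

Now consider a content-blind scheme. Conditionally on its decisions to draw and keep, each experience lies outside $A_0$ with probability $\delta$. By (5), each cycle uses at least $K\delta^2m$ distinct experiences outside $A_0$ in expectation. The buffer carried into the cycle supplies at most $\delta k\le K\delta^2m/2$ of them. So the cycle draws at least $K\delta m/2$ fresh experiences in expectation. Summing over the $T/K$ cycles gives $\delta mT/2=mTh/(32k)$. ∎
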